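# A Short Derivation of the Posterior in the Symmetric Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $X_i=\theta+\epsilon_i$, $i=1,\dots,n$, where the errors are a sample from a symmetrized neutral to the right random distribution, independent of $\theta$. Under smoothness assumptions, Doss found the posterior distribution of $\theta$ by conditioning on shrinking cubes. We prove his theorem by an exact calculation. A short induction gives the law of the absolute errors, ties included, and a linear change of variables then gives the posterior. We assume that the prior of $\theta$ has a density, and that the Laplace exponent of the underlying process is finite and locally absolutely continuous in time. Both conditions are weaker than those of the original theorem.

*Key words and phrases.* Center of symmetry, neutral to the right priors, ties, regular conditional distributions.

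## 1. Introduction.

We observe $X_i=\theta+\epsilon_i$, $i=1,\dots,n$, with errors drawn independently from an unknown distribution $F$ that is symmetric about $0$. Give $\theta$ and $F$ independent priors, the first having a density. If the second chooses discrete distributions, two errors can be exact opposites, and $\theta$ is then the midpoint of two observations. So the posterior of $\theta$ can have atoms, and one has to find their weights.

Dalal (1979) and Diaconis and Freedman (1986) treated symmetrized Dirichlet priors. Doss (1983) treated the symmetrizations of the neutral to the right priors of Doksum (1974), under smoothness assumptions. He conditions on a cube of side $\eta$ about the data and expands its probability as $\eta\to0$. Separate expansions are needed near the midpoints, where reflected intervals overlap, and their errors must be locally uniform in $\theta$. A truncation argument and a differentiation theorem of Pfanzagl (1979) then identify the posterior. This is the only proof of the general theorem that we know.

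In this paper the joint law of $(X,\theta)$ is computed exactly, so that none of these steps is needed. Let $K$ count the pairs of opposite values among the errors. The event $K=0$ gives the absolutely continuous part of the posterior. The event $K=1$ gives the atoms, whose factor $\frac12$ is a Jacobian. On the event $K\ge2$ the data determine $\theta$. Apart from basic measure theory, the tools are the binomial theorem, the fundamental theorem of calculus and a linear change of variables.

Several of the ingredients have earlier sources. Doss explains the atoms heuristically by opposite errors in his Remark 3.2, and our treatment of $K\ge2$ adapts the four-point argument in his proposition on Dirichlet priors. The formula for the law of a neutral to the right sample is also known: James (2006, Lemma 5.2) obtains it by Poisson partition calculus for processes without drift. We prove it directly, drift included, by checking its joint survival function. That survival function appears in Mai, Schenk and Scherer (2016, Proposition 3.1). Our induction removes the first block of ties, as Gnedin and Pitman (2005) do for stationary increments. Using a density for the distinct values of a tied sample goes back at least to Bemis, Bain and Higgins (1972) and Antoniak (1974). No result of these papers is assumed in the proof.

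Section 2 describes the model. Section 3 states the theorem and its Dirichlet corollary, and Section 4 proves them. References to Doss's equations and remarks follow the numbering of the 1983 report.

## 2. Preliminaries.

Let $G(t)=1-e^{-Y(t)}$ be a random distribution function on $[0,\infty)$ with $G(0)=0$. It is *neutral to the right* if $Y$ has independent increments. Since $Y$ may reach $\infty$ in finite time, we use the multiplicative form of this property: for $0=s_0<s_1<\dots<s_p$,

$$
\big(e^{-Y(s_j)}\big)_{1\le j\le p}\ \overset{d}{=}\ \big(W(s_0,s_1)\cdots W(s_{j-1},s_j)\big)_{1\le j\le p},
\tag{2.1}
$$

where the factors $W(s_{j-1},s_j)$ are independent and take values in $[0,1]$. When $Y$ is finite, $W(s,t)=e^{Y(s)-Y(t)}$.

The error distribution $F$ is the average of $G$ and its reflection in $0$. We may therefore write

$$
X_i=\theta+\epsilon_i,\qquad \epsilon_i=S_iT_i,\qquad i=1,\dots,n.
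\tag{2.2}
$$

Here the $T_i$ are i.i.d. from $G$ given $G$, the $S_i$ are independent fair signs, $\theta$ has law $\nu$, and $T$, $S$, $\theta$ are independent. The symbols $P$ and $E$ refer to this joint law.

We need a reference measure that allows ties. The *tie partition* of $x\in\mathbb R^n$ is the partition of $[n]=\{1,\dots,n\}$ that puts $i$ and $j$ together when $x_i=x_j$. Let $\pi$ be a partition with $|\pi|$ blocks, numbered in order of their least elements. For $y\in\mathbb R^{|\pi|}$, let $y^\pi\in\mathbb R^n$ be the vector equal to $y_j$ on the $j$th block. Define the $\sigma$-finite measure $\lambda_n$ by

$$
\int f\,d\lambda_n=\sum_\pi\int_{\mathbb R^{|\pi|}}f(y^\pi)\,dy .
\tag{2.3}
$$

The term indexed by $\pi$ is carried by the vectors with tie partition $\pi$. Thus a density with respect to $\lambda_n$ specifies, on the event that a given tie partition occurs, the Lebesgue density of the block values. We let $\lambda_0$ be the unit mass at the empty vector.

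## 3. The Posterior Distribution of $\theta$.

Absolute values, inequalities and translations of vectors are taken coordinatewise.

**Notation:**

**N1.** $\psi_t(k)=-\log Ee^{-kY(t)}$ for integers $k\ge1$, and $\psi_t(0)=0$.

**N2.** The *multiplicity of the midpoint* $v$ in $x$ is the number of two-element subsets of the set $\{x_1,\dots,x_n\}$ with average $v$. The largest multiplicity is $\#(x)$, and $V(x)$ is the set of midpoints that attain it. If all the $x_i$ are equal, then $\#(x)=0$ and $V(x)=\emptyset$.

**Assumptions:**

**A1.** For each $k$, the function $t\mapsto\psi_t(k)$ is finite and absolutely continuous on bounded subintervals of $[0,\infty)$.

**A2.** $\nu$ has a Lebesgue density. We fix a finite nonnegative Borel version $\nu'$.

Write $\dot\psi_u(k)$ for the right derivative in $u$. On the null set where this fails to exist finitely for some $k$, put $\dot\psi_u(k)=0$ for all $k$. For integers $r\ge0$ and $d\ge1$, let

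$$
q_u(r,d)=\sum_{j=0}^{d}(-1)^{j+1}\binom dj\,\dot\psi_u(r+j).
\tag{3.1}
$$

Suppose that a vector $t$ with nonnegative coordinates has distinct values $u_1<\dots<u_p$. Let $d_j$ be the number of coordinates equal to $u_j$, and $r_j$ the number greater than $u_j$. Put

$$
L(t)=\prod_{j=1}^{p}e^{\psi_{u_j}(r_j)-\psi_{u_j}(r_j+d_j)}\,q_{u_j}(r_j,d_j),
\tag{3.2}
$$

with $L=1$ for the empty vector. We will see that $L\ge0$. For $x\in\mathbb R^n$ define the measures

$$
\rho_x^{A.C.}(dv)=L(|x-v|)\,\nu(dv),\qquad
\rho_x^{D}=\sum_{v\in V(x)}L(|x-v|)\,\nu'(v)\,\delta_v,
\tag{3.3}
$$

$$
\rho_x=\begin{cases}\rho_x^{A.C.}+\tfrac12\rho_x^D&\text{if }\#(x)\le1,\\[2pt] \rho_x^D&\text{if }\#(x)>1.\end{cases}
\tag{3.4}
$$

Set $\nu_x=\rho_x/\rho_x(\mathbb R)$ whenever $0<\rho_x(\mathbb R)<\infty$, and $\nu_x=\nu$ otherwise.

**THEOREM.** *Assume A1 and A2. Then $0<\rho_X(\mathbb R)<\infty$ almost surely, and $\nu_x$ is a regular conditional distribution of $\theta$ given $X=x$. Moreover, $\nu_X=\delta_\theta$ almost surely on the event $\#(X)>1$.*

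For the Dirichlet case, let $M>0$, and let $\alpha_0'$ be a continuous even probability density. We take its support to be unbounded, as A1 requires. Let $G$ be the Dirichlet process whose parameter has density $2M\alpha_0'$ on $(0,\infty)$. This process is neutral to the right (Ferguson, 1974). Denote the distinct values of $x$ by $x_{(1)}<\dots<x_{(m)}$ and their multiplicities by $n_1,\dots,n_m$, and put

$$
v_{k\ell}=\frac{x_{(k)}+x_{(\ell)}}2,\qquad w_{k\ell}=\frac{(n_k+n_\ell-1)!}{(n_k-1)!\,(n_\ell-1)!}.
$$

**COROLLARY.** *Take this Dirichlet prior, assume A2, and let $0<\rho_x(\mathbb R)<\infty$. If $\#(x)\le1$, then $\nu_x(dv)$ is proportional to*

$$
\prod_{i=1}^m\alpha_0'(x_{(i)}-v)\,\nu(dv)
+\sum_{k<\ell}\frac{w_{k\ell}}{4M}\,\nu'(v_{k\ell})\Big[\prod_{i\ne\ell}\alpha_0'(x_{(i)}-v_{k\ell})\Big]\delta_{v_{k\ell}}(dv).
\tag{3.5}
$$

*If $\#(x)>1$, then $\nu_x$ is carried by $V(x)$, and its mass at $v\in V(x)$ is proportional to*

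$$
\nu'(v)\prod_j(d_j-1)!\,\alpha_0'(u_j),
\tag{3.6}
$$

*where the $u_j$ are the distinct values of $|x-v|$ and the $d_j$ are their multiplicities.*

**Remark 3.1.** The measures (3.3) are those of Doss's (3.2) and (3.3). Our copy of the report omits the dots on $\psi$ in the alternating sums there, and the factor $\nu'$ in the atoms is garbled. His (4.10) and (4.37) show the intended reading, which is the one above.

**Remark 3.2.** Doss assumes that $\dot\psi$ and $\nu'$ are continuous. His Remark 3.6 states without proof that absolute continuity of $\psi$ would suffice, at the price of a more complicated argument. The proof below needs no extra step for it. The theorem also shows that the pathological cases of his Remark 3.4, where $\#(x)>1$ and $\rho_x^D=0$, have $P$-probability zero.

## 4. Proofs of the Theorem and Corollary.

**Proof of the theorem.** We first find the law of $T$. We then put back the signs and the shift, treating separately the samples with at most one pair of opposite error values and those with more.

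**LEMMA.** *Under A1, $L$ is nonnegative, and $T$ has density $L$ with respect to $\lambda_n$ on $(0,\infty)^n$.*

**Proof of Lemma.** By (2.1), with the convention $0^0=1$,

$$
E\,W(s,t)^k=e^{\psi_s(k)-\psi_t(k)}.
\tag{4.1}
$$

Let $\Phi_u$ be the linear functional on polynomials defined by $\Phi_u(w^k)=-\dot\psi_u(k)$. Then

$$
q_u(r,d)=\Phi_u\big(w^r(1-w)^d\big).
$$

By (4.1), $\Phi_u(p)=\lim_{h\downarrow0}h^{-1}\big[E\,p(W(u,u+h))-p(1)\big]$, except on the null set where we made $\Phi_u$ zero. The polynomial $w^r(1-w)^d$ is nonnegative on $[0,1]$ and vanishes at $1$. Hence $q_u\ge0$ and $L\ge0$.

For $D\subseteq[n]$, the binomial theorem gives $\sum_{D\subseteq B\subsetneq[n]}w^{|B|}(1-w)^{n-|B|}=w^{|D|}-w^n$, the sum being over $B$. Applying $\Phi_u$, we get

$$
\sum_{D\subseteq B\subsetneq[n]}q_u(|B|,n-|B|)=\dot\psi_u(n)-\dot\psi_u(|D|).
\tag{4.2}
$$

Now take $a\in[0,\infty)^n$, and put

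$$
D_s=\{i:a_i>s\},\qquad H(u)=\exp\Big(-\int_u^\infty\dot\psi_s(|D_s|)\,ds\Big).
$$

Apply (2.1) at the distinct numbers $s_0<s_1<\cdots$ among $0,a_1,\dots,a_n$. By (4.1),

$$
P(T>a)=E\prod_ie^{-Y(a_i)}=\prod_jE\,W(s_{j-1},s_j)^{|D_{s_{j-1}}|}=H(0).
$$

The orthants $\{t>a\}$ form a generating $\pi$-system that includes $(0,\infty)^n$. It therefore suffices to prove that, for every $a$,

$$
\int_{t>a}L(t)\,\lambda_n(dt)=H(0).
\tag{4.3}
$$

We use induction on $n$. Both sides are $1$ when $n=0$. For $n\ge1$, classify $t$ by $u=\min_it_i$ and $B=\{i:t_i>u\}$, and write $t_B=(t_i)_{i\in B}$. For each $B\subsetneq[n]$, the definitions (2.3) and (3.2) give

$$
L(t)\,\lambda_n(dt)=e^{\psi_u(|B|)-\psi_u(n)}\,q_u(|B|,n-|B|)\,du\ \cdot\ L(t_B)\,\lambda_{|B|}(dt_B),\qquad t_B>u .
$$

For $u\notin\{a_1,\dots,a_n\}$, the condition $t>a$ says that $D_u\subseteq B$ and that $t_i>\max(a_i,u)$ for $i\in B$. The number of these new thresholds that exceed $s$ is $|B|$ when $s<u$, and $|D_s|$ when $s\ge u$. By the induction hypothesis, the integral over $t_B$ is thus $e^{-\psi_u(|B|)}H(u)$. Summing over $B$ by (4.2), we obtain

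$$
\int_{t>a}L\,d\lambda_n
=\int_0^\infty\big[\dot\psi_u(n)-\dot\psi_u(|D_u|)\big]e^{-\psi_u(n)}H(u)\,du
=\Big[-e^{-\psi_u(n)}H(u)\Big]_0^\infty ,
$$

since $e^{-\psi_u(n)}H(u)$ is locally absolutely continuous. We have $\psi_0(n)=0$, while $H(u)=1$ for large $u$ and $e^{-\psi_u(n)}=P(\min_iT_i>u)\to0$. So the last expression is $H(0)$. This proves (4.3) and the lemma.

We turn to the posterior. The map $x\mapsto\rho_x(A)$ is Borel for each Borel set $A$. For the absolutely continuous part this follows from Tonelli's theorem. The discrete part is a finite sum of Borel functions on each of the finitely many sets where the coincidences among the sums $x_i+x_j$, $i\le j$, are fixed. Thus $\nu_x$ is a probability kernel.

Let $K$ be the number of $u>0$ such that both $u$ and $-u$ occur among the $\epsilon_i$. We will show that, for every Borel $f\ge0$,

$$
E\big[f(X,\theta);\,C\big]=E\Big[\int f(X,v)\,\nu_X(dv);\,C\Big]
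\tag{4.4}
$$

holds for $C=\{K\le1\}$ and for $C=\{K\ge2\}$. The sum of these two identities is the defining property of a regular conditional distribution.

*The event $K\le1$.* Fix a partition $\pi$ with $m$ blocks. On the event that $\epsilon$ has tie partition $\pi$, write $\epsilon=Z^\pi$. The part of this event where $K\le1$ is the disjoint union of the following pieces.

(a) $K=0$. Here $T$ has tie partition $\pi$, and we call all of $Z_1,\dots,Z_m$ free.

(b) $K=1$ and $Z_\ell=-Z_k$, for a specified pair $k<\ell$. Here the tie partition of $T$ is $\pi$ with blocks $k$ and $\ell$ merged, and we call the $Z_j$ with $j\ne\ell$ free.

On each piece, the free variables have Lebesgue density $2^{-n}L(|z^\pi|)$, where $z_\ell=-z_k$ in case (b). Indeed, specifying the piece and the signs of the free variables amounts to specifying the tie partition of $T$ and all $n$ signs $S_i$. The signs contribute the factor $2^{-n}$. The absolute values of the free variables are the block values of $T$, whose density is given by the lemma.

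Now integrate over the value $v$ of $\theta$, and substitute $y=v+z$. Put

$$
g(x,v)=2^{-n}f(x,v)\,L(|x-v|)\,\nu'(v).
$$

In case (a) the substitution is a translation, so this piece contributes $\iint g(y^\pi,v)\,dv\,dy$ to $Ef(X,\theta)$. In case (b) it is the linear map $(v,(z_j)_{j\ne\ell})\mapsto y$ given by

$$
y_k=v+z_k,\qquad y_\ell=v-z_k,\qquad y_j=v+z_j\quad(j\ne k,\ell).
$$

Its determinant has absolute value $2$, and $v=(y_k+y_\ell)/2$. Adding all the pieces gives

$$
E\big[f(X,\theta);K\le1\big]
=\sum_\pi\int_{\mathbb R^{|\pi|}}\Big[\int g(y^\pi,v)\,dv+\frac12\sum_{k<\ell}g\Big(y^\pi,\frac{y_k+y_\ell}2\Big)\Big]dy .
$$

For almost every $y$, the coordinates are distinct and so are their midpoints. Thus $\#(x)\le1$ for $\lambda_n$-almost every $x$, and by (3.3) and (3.4) the last equation reads

$$
E\big[f(X,\theta);K\le1\big]=2^{-n}\iint f(x,v)\,\rho_x(dv)\,\lambda_n(dx).
\tag{4.5}
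$$

Taking $f$ to depend on $x$ alone, we find

$$
P(X\in dx;\,K\le1)=2^{-n}\rho_x(\mathbb R)\,\lambda_n(dx).
\tag{4.6}
$$

This measure is finite, so $\rho_x(\mathbb R)<\infty$ for $\lambda_n$-almost every $x$. It follows that $0<\rho_X(\mathbb R)<\infty$ and $\#(X)\le1$ almost surely on $\{K\le1\}$. Writing $\rho_x=\rho_x(\mathbb R)\,\nu_x$ in (4.5) and using (4.6) proves (4.4) for this event.

*The event $K\ge2$.* On each tie partition, the block values of $T$ have a Lebesgue density. So almost surely the distinct values of $T$ are linearly independent over the rationals.

Suppose that $\{a,b\}$ and $\{c,d\}$ are different two-element sets of error values with $a+b=c+d$. The two sets must be disjoint, so $c\ne a$ and $d\ne a$. By linear independence, the term $a$ in $a+b-c-d=0$ must be cancelled by another term equal to $-a$. That term is neither $-c$ nor $-d$, so $b=-a$. Hence no point other than $\theta$ is a midpoint of $X$ with multiplicity greater than one.

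The multiplicity of $\theta$ is $K$. Almost surely on $\{K\ge2\}$, then, we have $\#(X)=K>1$, $V(X)=\{\theta\}$ and

$$
\rho_X=L(T)\,\nu'(\theta)\,\delta_\theta .
$$

Each of $L(T)$ and $\nu'(\theta)$ is a density evaluated at its own random variable, and so is almost surely positive and finite. Therefore $0<\rho_X(\mathbb R)<\infty$ and $\nu_X=\delta_\theta$, which proves (4.4) for this event.

The two cases together also show that $\{K\ge2\}$ and $\{\#(X)>1\}$ differ by a null set. This gives the last assertion of the theorem. $\square$

**Proof of Corollary.** Write $(z)_k=z(z+1)\cdots(z+k-1)$, and let $b=b(u)=2M\int_u^\infty\alpha_0'(s)\,ds>0$. The variable $1-G(u)$ has the beta distribution with parameters $b$ and $M-b$, degenerate at $1$ if $b=M$. Hence $e^{-\psi_u(k)}=(b)_k/(M)_k$. So A1 holds, and

$$
\dot\psi_u(k)=2M\alpha_0'(u)\sum_{j=0}^{k-1}\frac1{b+j}
=2M\alpha_0'(u)\int_0^1\frac{1-w^k}{1-w}\,w^{b-1}\,dw .
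$$

Substituting in (3.1) and using the binomial theorem,

$$
q_u(r,d)=2M\alpha_0'(u)\int_0^1w^{b+r-1}(1-w)^{d-1}\,dw
=2M\alpha_0'(u)\,\frac{(d-1)!}{(b+r)_d}.
$$

Also $e^{\psi_u(r)-\psi_u(r+d)}=(b+r)_d/(M+r)_d$. In (3.2) the factors involving $b$ cancel, and $\prod_j(M+r_j)_{d_j}=(M)_n$. This leaves

$$
L(t)=\frac1{(M)_n}\prod_{j=1}^p2M\,(d_j-1)!\,\alpha_0'(u_j).
\tag{4.7}
$$

Suppose that $\#(x)\le1$. If $v$ is not a midpoint, then $|x-v|$ has $m$ distinct values, with multiplicities $n_1,\dots,n_m$. At $v=v_{k\ell}$, exactly two of them merge into one of multiplicity $n_k+n_\ell$. Insert (4.7) in (3.3) and (3.4), and divide by $(2M)^m\prod_i(n_i-1)!/(M)_n$. The result is (3.5).

If $\#(x)>1$, then $|x-v|$ has $m-\#(x)$ distinct values for every $v\in V(x)$. The power of $2M$ in (4.7) is then common to all the atoms, and (3.6) follows. $\square$
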